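# FROM MEAN-SQUARE TO POINTWISE CONVERGENCE: THE PATCH TEST FOR STABLE QUASI-UNIFORM STOKES SCHEMES ON CONVEX POLYTOPES, AND SUPERCONVERGENCE IN OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that pointwise error estimates for the Stokes equations follow from the mean-square theory. Consider a convex polygon or polyhedron and any sparse discretization with quasi-uniformly distributed unknowns. Suppose that it is stable in the energy norm and that it and its transpose satisfy the usual $L^2$ error estimates. If it passes the patch test, then the velocity error of a $W^{2,\infty}\times W^{1,\infty}$ solution is $O(h^2|\log h|)$ in the maximum norm. There is a version for every order. No conformity, Galerkin orthogonality, local Fortin operator or superapproximation is required. For box-constrained optimal control with such a symmetric scheme and piecewise constant controls, the post-processed control converges pointwise at the same rate if the adjoint state has the same regularity. Examples show that the patch test cannot be omitted, and that optimal mean-square convergence of the velocity cannot replace stability.

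**Key words.** Stokes equations, maximum norm estimates, patch test, nonconforming and stabilized methods, optimal control, superconvergence.

**AMS subject classifications.** 65N12, 65N15, 65N30, 49M25

**1. Introduction.** We study the pointwise accuracy of discretizations of the Stokes equations and of the optimal control problem

$$\text{Minimize }\ \frac12\|v-v_d\|_{L^2(\Omega)^d}^2+\frac\nu2\|q\|_{L^2(\Omega)^d}^2 \tag{1.1}$$

with the state equation

$$-\Delta v+\nabla p=f+q,\quad \nabla\cdot v=0\quad\text{in }\Omega,\qquad v=0\quad\text{on }\partial\Omega, \tag{1.2}$$

and the componentwise bounds

$$a\le q(x)\le b\quad\text{for a.a. }x\in\Omega. \tag{1.3}$$

Here $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded convex polytope, $\nu>0$, $f,v_d\in Q:=L^2(\Omega)^d$, and $a\le b$ are constant vectors.

Following Meyer and Rösch [23], Rösch and Vexler [25] approximate $q$ by piecewise constants and insert the discrete adjoint velocity into the projection formula. For a general class of stable or stabilized elements, they prove that the resulting control has order two in $L^2$. Their computations show order two in $L^\infty$ as well, and they leave this unproved. The $L^2$ theory for scalar equations has since been carried over to general nonconforming schemes by Droniou, Nataraj and Shylaja [10]. This raises a question that goes beyond optimal control. If a scheme is known only through its stability and its mean-square accuracy, what else is needed for pointwise accuracy?

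The maximum norm theory of the Stokes problem has been developed for one class of methods at a time. For plane domains we refer to Durán, Nochetto and Wang [12], and to Durán and Nochetto [11] for a stabilized method. Chen [5] treats smooth domains, and Guzmán [17] treats a discontinuous Galerkin method. On convex polyhedra, the closest results are those of Guzmán and Leykekhman [18], Girault, Nochetto and Scott [15], Guzmán and Sánchez [19], Behringer, Leykekhman and Vexler [4], and Durán, Otárola and Salgado [13]. They concern conforming pairs without stabilization. Their proofs use local Fortin operators or local inf-sup conditions, superapproximation, and Hölder estimates for the continuous problem. The lack of such results for $H(\mathrm{div})$-conforming methods is noted in [30].

We prove that one additional condition suffices for every stable sparse scheme with the usual $L^2$ estimates: the patch test of Irons [21], which asks that polynomial flows be reproduced locally. The test alone does not ensure convergence in energy; see Stummel [31] and Wang [32]. In our setting, its role is to turn mean-square convergence into pointwise convergence. The scheme enters only as a matrix, together with two local maps that relate vectors to functions. All quantitative assumptions on stability and accuracy are global.

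The main tool is a mean value inequality for discrete solutions, deduced from the global $L^2$ error estimate. Deriving regularity from approximation by a limit equation is an idea from homogenization; see Avellaneda and Lin [2] and Armstrong and Smart [1]. For Galerkin methods, related localization arguments are due to Schatz and Wahlbin [29] and Dolzmann [9]. The localized form of our bounds is in the spirit of Schatz [28].

As a consequence we prove, up to a logarithm, the rate observed in [25]. The restrictions made there on the edge angles and on the active set are not needed, but the global rate requires bounded second derivatives of the adjoint velocity and a Lipschitz adjoint pressure.

Our results are limited to convex polytopes and quasi-uniform discretizations, and they concern solutions in $H^2\times H^1$ or better. For the pairs that they cover, [15, 18] also give stability for rougher solutions and a pressure estimate without a logarithm. We do not prove those statements for general schemes.

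Section 2 gives the assumptions and the main results. Section 3 provides tools for continuous and discrete flows, and Section 4 proves the error estimates. Specific schemes are treated in Section 5. Section 6 contains the counterexamples.

**2. Discretization and pointwise results.** We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and $\Omega_r(x)=\Omega\cap B_r(x)$. For $u=(v,p)$ and $\phi=(\psi,\xi)$ in $Y:=H_0^1(\Omega)^d\times L^2(\Omega)$, put

$$A(u,\phi)=(\nabla v,\nabla\psi)-(p,\nabla\cdot\psi)-(\nabla\cdot v,\xi),\qquad |u|_1=\|\nabla v\|+\inf_{t\in\mathbb R}\|p-t\|.$$

The form $A$ is symmetric. A *flow* is a pair $u\in Y$ with $\nabla\cdot v=0$. For $m\ge2$, let $Z^m$ be the space of flows in $H^m\times H^{m-1}$. We set $Lu=-\Delta v+\nabla p$ and

$$|D^mu|=|\nabla^mv|+|\nabla^{m-1}p|,\qquad \|u\|_{m,s}=\|v\|_{W^{m,s}}+\|\nabla p\|_{W^{m-2,s}},\qquad \|u\|_m=\|u\|_{m,2}.$$

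LEMMA 2.1. *Let $\ell$ be a linear functional on $Y$ with $|\ell(\phi)|\le\beta|\phi|_1$. Then $A(u,\cdot)=\ell$ has a solution, unique up to a constant pressure, and $|u|_1\le c\beta$. If $\ell(\phi)=(g,\psi)-(\gamma,\xi)$, where $g\in Q$ and $\gamma\in H_0^1(\Omega)$ has mean zero, then*

$$\|v\|_{H^2}+\|\nabla p\|\le c(\|g\|+\|\gamma\|_{H^1}). \tag{2.1}$$

*Proof.* For solvability see [16]. For $\gamma=0$, (2.1) is due to Kellogg and Osborn [22] and Dauge [8]. The general case follows by subtracting a field in $H_0^2(\Omega)^d$ with divergence $\gamma$; see [14, Section III.3]. $\square$

For $g\in Q$, let $Sg$ be the velocity of the flow $u\in Z^2$ with $Lu=g$. The operator $S$ is self-adjoint on $Q$ and maps $Q$ boundedly into $L^\infty$.

A *scheme* consists of the following data for each mesh size $h$:

- nodes $x_1,\dots,x_N\in\overline\Omega$, not necessarily distinct;
- an $N\times N$ matrix $M$;
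- a linear interpolation $I:Y\to\mathbb R^N$;
- a linear reconstruction $J$ from $\mathbb R^N$ to the bounded measurable vector fields on $\Omega$.

We equip $\mathbb R^N$ with $\langle X,\Phi\rangle=h^d\sum_iX_i\Phi_i$ and the associated norm $\|X\|$. The notation $\|X\|_B$ restricts the sum to nodes in $B$. The discrete Stokes problem and its velocity are

$$MX=J^*g,\qquad S_hg=JX, \tag{2.2}$$

where $\langle J^*g,\Phi\rangle=(g,J\Phi)$. For finite elements, $X$ holds the coefficients of $(v_h,hp_h)$ and $JX=v_h$. The vector $e=I(0,1)$ represents a constant pressure.

All constants below are independent of $h$, and $h$ is assumed sufficiently small. The generic constant $c$ depends only on $\Omega$, the degree $k$ introduced below, and the constants in the assumptions.

**(B1)** *Sparsity and scaling.* There is $\kappa\ge1$ such that every ball of radius $h$ contains at most $\kappa$ nodes, counted with multiplicity, and

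$$|M_{ij}|\le\kappa h^{-2},\qquad M_{ij}=0\quad\text{if }|x_i-x_j|\ge\kappa h,$$

$$|(Iu)_i|\le\kappa h^{-d/2}\big\|\,|v|+h|\nabla v|+h|p|\,\big\|_{L^2(\Omega_{\kappa h}(x_i))},$$

$$|JX(x)|\le\kappa|X|_x,\qquad\text{where }|X|_x:=\max\{|X_i|:|x_i-x|<\kappa h\}.$$

Moreover, $Me=M^Te=0$ and $Je=0$. Every ball $B_{\kappa h}(x)$ with $x\in\overline\Omega$ contains a node with $|e_i|\ge h/\kappa$.

The interpolation defines a discrete energy seminorm

$$|X|_{1,h}=\inf_{u\in Y}\big(|u|_1+h^{-1}\|X-Iu\|\big),$$

whose kernel is $\mathbb Re$. For finite elements it is equivalent to the customary energy norm; see Section 5.

**(B2)** *Stability.* For all $X\in\mathbb R^N$,

$$|X|_{1,h}\le c\sup_{\Phi\notin\mathbb Re}\frac{\langle MX,\Phi\rangle}{|\Phi|_{1,h}}.$$

By transposition on $\mathbb R^N/\mathbb Re$, the same holds for $M^T$. Both matrices have kernel $\mathbb Re$ and range $e^\perp$, so $S_h$ is well defined. For $u\in Z^2$, define the *error vector* $E_hu\in e^\perp$ by

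$$ME_hu=J^*Lu-MIu. \tag{2.3}$$

Thus $Iu+E_hu$ solves (2.2) with $g=Lu$. Replacing $M$ by $M^T$ gives the *transposed scheme*. Its velocity operator is $S_h^*$, and we denote its error vector by $E_h'u$.

**(B3)** *Mean-square convergence.* We have $\|v-JIu\|\le ch|u|_1$ for $u\in Y$, and

$$\|E_hu\|+\|E_h'u\|+\|v-JIu\|\le ch^2\|u\|_2\qquad\text{for }u\in Z^2.$$

**(B4)** *Patch test of degree $k\ge1$.* Let $x\in\overline\Omega$, and let $u\in Z^{k+1}$ agree on $\Omega_{2\kappa h}(x)$ with a polynomial pair in $\mathcal P_k^d\times\mathcal P_{k-1}$. Then $(MIu)_i=(J^*Lu)_i$ whenever $x_i=x$, and $JIu(x)=v(x)$ if $x\in\Omega$.

REMARK 2.2. *For finite elements, (B3) amounts to standard interpolation estimates and the bound $\|v-v_h\|+h\inf_t\|p-p_h-t\|\le ch^2\|g\|$. The condition on $E_h'$ is redundant if $M$ is symmetric.*

A linear map $\nabla_h$ from $\mathbb R^N$ to matrix fields is called a *discrete gradient* if

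$$|\nabla_hX(x)|\le ch^{-1}|X|_x,\qquad |\nabla_hIu(x)|\le ch^{-d/2}\|\nabla v\|_{L^2(\Omega_{2\kappa h}(x))}. \tag{2.4}$$

We call $X$ *homogeneous in* a ball $B$ if $(MX)_i=0$ for all $x_i\in B$. Let $\rho_0$ be the constant of Lemma 3.1, which depends only on $\Omega$. The first result does not use the patch test.

THEOREM 2.3. *Assume (B1)–(B3). Let $x\in\Omega$ and $\kappa h\le r\le\rho_0$, and let $X$ be homogeneous in $B_r(x)$. Then, for every discrete gradient,*

$$|X|_x+(hr)^{1/2}|\nabla_hX(x)|\le cr^{-d/2}\|X\|_{B_r(x)}. \tag{2.5}$$

The local smoothness of $u\in Z^{k+1}$ will be measured by

$$W_\sigma(u;x)=\|u\|_{k+1}+\int_h^1\Big(\frac hr\Big)^\sigma r^{-d/2}\|D^{k+1}u\|_{L^2(\Omega_r(x))}\,\frac{dr}r.$$

THEOREM 2.4. *Assume (B1)–(B4). If $k\ge2$, assume also that*

$$\|E_hu\|\le ch^{k+1}\|u\|_{k+1}\qquad\text{for all }u\in Z^{k+1}. \tag{2.6}$$

*Then, for $u\in Z^{k+1}$, $g=Lu$ and $x\in\Omega$,*

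$$|v(x)-S_hg(x)|+|E_hu|_x\le ch^{k+1}W_0(u;x),\qquad |\nabla_hE_hu(x)|\le ch^kW_{1/2}(u;x). \tag{2.7}$$

*In particular,*

$$\|v-S_hg\|_{L^\infty}+\max_i|(E_hu)_i|\le c\begin{cases}h^{k+1-d/s}\|u\|_{k+1,s},&2\le s<\infty,\\ h^{k+1}|\log h|\,\|u\|_{k+1,\infty},&s=\infty,\end{cases} \tag{2.8}$$

*and $\|\nabla_hE_hu\|_{L^\infty}\le ch^k\|u\|_{k+1,\infty}$.*

The next theorem explains why linear flows are the right ones to test. For any scheme satisfying (B1)–(B3), the error of a smooth flow at a point is determined, up to $O(h^2|\log h|)$, by the value and the gradient of its velocity there.

THEOREM 2.5. *Assume (B1)–(B3). If a flow $u$ with $\|u\|_{2,\infty}<\infty$ satisfies $v(x)=0$ and $\nabla v(x)=0$ at $x\in\Omega$, then*

$$|E_hu|_x\le ch^2|\log h|\,\|u\|_{2,\infty}. \tag{2.9}$$

*Let $\Omega'\subset\Omega$ be compact. Fix $d^2+d-1$ smooth flows whose velocities agree near $\Omega'$ with a basis of the solenoidal affine fields. Then*

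$$\max_{x_i\in\Omega'}|(E_hu)_i|=O(h^2|\log h|)$$

*holds for every flow with $\|u\|_{2,\infty}<\infty$ if and only if it holds for these fixed flows.*

We return to (1.1)–(1.3). Its unique solution is characterized by

$$\bar v=S(f+\bar q),\qquad \bar w=S(\bar v-v_d),\qquad \bar q=\Pi(-\bar w/\nu),$$

where $\Pi$ is the componentwise projection onto $[a,b]$; see [25]. Let $\bar z\in Z^2$ be the adjoint flow, defined by $L\bar z=\bar v-v_d$. Its velocity is $\bar w$.

Let $\mathcal T_h$ be a partition of $\Omega$ into shape-regular convex cells of diameter at most $h$. It need not be related to the nodes. The discrete control $\bar q_h$ minimizes (1.1), with $v=S_h(f+q)$, among the admissible controls that are constant on each cell. We put

$$\bar v_h=S_h(f+\bar q_h),\qquad \bar w_h=S_h^*(\bar v_h-v_d),\qquad \tilde q_h=\Pi(-\bar w_h/\nu).$$

Constants denoted by $C$ may also depend on the data of the control problem.

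THEOREM 2.6. *Assume (B1)–(B3), and let the transposed scheme pass the patch test of degree $k=1$. Then*

$$|\bar q(x)-\tilde q_h(x)|\le Ch^2\big(1+W_0(\bar z;x)\big)\qquad\text{for all }x\in\Omega. \tag{2.10}$$

*If $v_d$ is locally Hölder continuous, the right side is $O(h^2|\log h|)$ uniformly on compact subsets of $\Omega$. If $\|\bar z\|_{2,\infty}<\infty$ and $x_T$ denotes the barycenter of $T$, then*

$$\|\bar q-\tilde q_h\|_{L^\infty}+\max_{T\in\mathcal T_h}|\bar q(x_T)-\bar q_h(x_T)|\le Ch^2|\log h|. \tag{2.11}$$

The control problem involves only the velocity, and its $L^2$ theory needs only $\|S-S_h\|_{Q\to Q}\le ch^2$; see Lemma 4.1. One might therefore expect pressure stability to be dispensable in Theorems 2.4 and 2.6. It is not.

THEOREM 2.7. *Let $\Omega=(0,1)^2$ and $h=2^{-n}$ with $n$ large. There are arbitrarily small displacements of the interior vertices of the uniform square meshes with the following property. The isoparametric $Q_1/P_0$ scheme satisfies (B1), passes the patch test of degree one, and obeys*

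$$\|Sg-S_hg\|+h\|\nabla(Sg-S_hg)\|\le ch^2\|g\|\qquad\text{for all }g\in Q, \tag{2.12}$$

*but $\|Sg-S_hg\|_{L^\infty}\ge c_0h$ for a fixed $g$ with a smooth solution and some $c_0>0$. For a control problem with smooth data and solution, one has $\|\bar q-\tilde q_h\|\le Ch^2$ and $\|\bar q-\tilde q_h\|_{L^\infty}\ge c_0h$.*

**3. Results on continuous and discrete flows.** The first two lemmas let us cut off a flow while preserving incompressibility and the boundary condition.

LEMMA 3.1. *There are $\Lambda\ge2$, $0<\rho_0\le\min(1,\operatorname{diam}\Omega)$ and finitely many open convex cones with the following property. For $x\in\overline\Omega$ and $0<r\le\rho_0$ there are a point $y$, a radius $R$ and one of these cones $K$ such that*

$$B_r(x)\subset B_R(y),\qquad B_{2R}(y)\subset B_{\Lambda r}(x),\qquad \Omega\cap B_{2R}(y)=(y+K)\cap B_{2R}(y).$$

*Proof.* Write $\Omega=\{\lambda_1>0,\dots,\lambda_n>0\}$ with affine functions satisfying $|\nabla\lambda_j|=1$. There are $\mu\ge1$ and $t_0>0$ such that, for every nonempty index set $\mathcal J$, one of the following holds:

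- The functions $\lambda_j$, $j\in\mathcal J$, have no common zero, and $\max_{\mathcal J}\lambda_j\ge t_0$ on $\overline\Omega$.
- Every $x\in\overline\Omega$ lies within distance $\mu\max_{\mathcal J}\lambda_j(x)$ of a common zero.

Put $\beta=3\mu+2$ and require $\beta^n\rho_0<t_0$. For some $t\in\{r,\beta r,\dots,\beta^nr\}$, the interval $(t,\beta t]$ contains none of the numbers $\lambda_j(x)$. Let $\mathcal J=\{j:\lambda_j(x)\le t\}$. Choose a common zero $y$ of these functions with $|x-y|\le\mu t$, taking $y=x$ if $\mathcal J$ is empty.

With $R=(\mu+1)t$ we have $B_r(x)\subset B_R(y)$ and $B_{2R}(y)\subset B_{\beta t}(x)$. On the last ball, $\lambda_j>0$ for $j\notin\mathcal J$. Take $K=\{\zeta:\nabla\lambda_j\cdot\zeta>0\text{ for }j\in\mathcal J\}$ and $\Lambda=\beta^{n+1}$. $\square$

LEMMA 3.2. *Let $m\ge2$, $x\in\overline\Omega$, $0<r\le\rho_0$ and $U=\Omega_{\Lambda r}(x)$. Let $u\in Y$ belong to $H^m\times H^{m-1}$ on $U$, with $\nabla\cdot v=0$ there.*

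*(i) There is $\tilde u\in Z^2$ with $\tilde u=u$ on $\Omega_r(x)$ and*

$$\|\tilde u\|_2\le c\big(\|D^2u\|_{L^2(U)}+r^{-2}\|v\|_{L^2(U)}\big).$$

*(ii) There is $\tilde u\in Z^m$ such that $u-\tilde u\in\mathcal P_{m-1}^d\times\mathcal P_{m-2}$ on $\Omega_r(x)$ and*

$$\|\tilde u\|_m+r^{d/2-m}\|\tilde v\|_{L^\infty}+r^{1-m}\big(\|\nabla\tilde v\|+\|\tilde p\|\big)\le c\|D^mu\|_{L^2(U)}.$$

*Proof.* Apply Lemma 3.1, and pass to the functions $v(y+R\zeta)$ and $Rp(y+R\zeta)$ on $G=K\cap B_2(0)$. We denote them again by $v$ and $p$. Only finitely many sets $G$ occur.

Let $\mathcal Z$ be the closed subspace of $H^m(G)^d\times H^{m-1}(G)$ defined by $\nabla\cdot v=0$ and $v=0$ on $\partial K\cap B_2(0)$. As in the classical Poincaré lemma, put

$$\eta(\zeta)=\int_0^1t^{d-2}v(t\zeta)\,dt.$$

We have $\|\eta\|_{L^\infty(G)}\le\|v\|_{L^\infty(G)}$. For $1\le j\le m$,

$$\|\nabla^j\eta\|_{L^2(G)}\le\int_0^1t^{d/2+j-2}\,dt\ \|\nabla^jv\|_{L^2(G)}.$$

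Since $K$ is a cone, $\eta$ vanishes on $\partial K\cap B_2(0)$. Also $\nabla\cdot\eta=0$, so

$$\sum_j\partial_j(\eta_i\zeta_j-\eta_j\zeta_i)=(\zeta\cdot\nabla+d-1)\eta_i=v_i.$$

Fix $\omega\in C_c^\infty(B_2(0))$ equal to one on $B_1(0)$, and define

$$\mathcal C(v,p)=\big(\omega v+(\zeta\cdot\nabla\omega)\eta-(\eta\cdot\nabla\omega)\zeta,\ \omega p\big).$$

Its velocity has components $\sum_j\partial_j[\omega(\eta_i\zeta_j-\eta_j\zeta_i)]$, and is solenoidal by antisymmetry. Thus $\mathcal C$ is bounded on $\mathcal Z$. Moreover, $\mathcal Cu=u$ on $K\cap B_1(0)$, and $\mathcal Cu$ vanishes near $\partial B_2(0)$. After scaling back and extending by zero, it belongs to $Z^m$.

For (i), take $m=2$ and $\tilde u=\mathcal C(v,p-p_G)+(0,p_G)$, where $p_G$ is the mean of $p$ and the constant is extended to all of $\Omega$. On $G$, the $H^2\times H^1$ norm of $(v,p-p_G)$ is at most $c(\|D^2u\|_{L^2(G)}+\|v\|_{L^2(G)})$.

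For (ii), the kernel of the seminorm $\|D^m\cdot\|_{L^2(G)}$ on $\mathcal Z$ consists of polynomial pairs of the stated degrees. The usual compactness argument gives an element $\pi$ of this kernel with

$$\|u-\pi\|_{H^m(G)\times H^{m-1}(G)}\le c\|D^mu\|_{L^2(G)}.$$

Take $\tilde u=\mathcal C(u-\pi)$. Both estimates now follow by scaling, since $r\le R\le\Lambda r$. $\square$

For $r\le\rho_0$, the set $\Omega_r(x)$ is convex and contains a ball of radius comparable to $r$. The scaled Poincaré, Sobolev and Nečas inequalities therefore hold on it with uniform constants.

LEMMA 3.3. *Let $r\le\rho_0$, and let $u\in Y$ satisfy $A(u,\phi)=0$ for all $\phi\in Y$ that vanish outside $\Omega_r(x)$. Then*

$$\|D^2u\|_{L^2(\Omega_{r/4}(x))}\le cr^{-2}\|v\|_{L^2(\Omega_r(x))}.$$

*Proof.* We recall the standard argument and omit $x$. We have $\nabla\cdot v=0$ on $\Omega_r$. If $p_t$ is the mean of $p$ on $\Omega_t$, Nečas' inequality gives $\|p-p_t\|_{L^2(\Omega_t)}\le c\|\nabla v\|_{L^2(\Omega_t)}$ for $t\le r$.

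For $r/2\le s<t\le r$, test with $(\omega^2v,0)$, where $\omega$ is a cutoff between $B_s$ and $B_t$. This yields

$$\|\nabla v\|_{L^2(\Omega_s)}^2\le\tfrac12\|\nabla v\|_{L^2(\Omega_t)}^2+c(t-s)^{-2}\|v\|_{L^2(\Omega_r)}^2.$$

Iteration over the radii gives

$$\|\nabla v\|_{L^2(\Omega_{r/2})}+\|p-p_{r/2}\|_{L^2(\Omega_{r/2})}\le cr^{-1}\|v\|_{L^2(\Omega_r)}.$$

Now let $\omega$ be a smooth cutoff between $B_{r/4}$ and $B_{r/2}$. The pair $(\omega v,\omega(p-p_{r/2}))$ solves a Stokes problem in $\Omega$ with a force $g$ and the divergence $\gamma=\nabla\omega\cdot v\in H_0^1(\Omega)$. These satisfy $\|g\|+\|\gamma\|_{H^1}\le cr^{-2}\|v\|_{L^2(\Omega_r)}$. Apply (2.1). $\square$

For the rest of this section we assume (B1)–(B3). Summing the bounds in (B1) gives

$$\|J\Phi\|\le c\|\Phi\|,\qquad \inf_t\|I\phi-te\|\le c(\|\psi\|+h|\phi|_1). \tag{3.1}$$

If $\Phi=I\phi+\Psi$, then (B3) gives $\|\psi\|\le\|J\Phi\|+c\|\Psi\|+ch|\phi|_1$. Combining this with (3.1) and minimizing over $\phi$, we obtain

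$$\inf_t\|\Phi-te\|\le c\big(\|J\Phi\|+h|\Phi|_{1,h}\big). \tag{3.2}$$

The next lemma extends the error estimate from loads $J^*g$ to arbitrary residual vectors.

LEMMA 3.4. *For every $X\in\mathbb R^N$ there is $u\in Y$ such that*

$$A(u,\phi)=\langle MX,I\phi\rangle\qquad\text{for all }\phi\in Y, \tag{3.3}$$

$$\|X-Iu\|+\|JX-v\|\le ch^2\|MX\|. \tag{3.4}$$

*Proof.* Put $F=MX$. Since $F\perp e$, (3.1) gives

$$|\langle F,I\phi\rangle|\le c\|F\|(\|\psi\|+h|\phi|_1). \tag{3.5}$$

By Lemma 2.1, (3.3) has a solution $u$. Its pressure constant will be fixed at the end.

For $g'\in Q$, let $u'\in Z^2$ satisfy $Lu'=g'$. Then

$$(g',v)=A(u,u')=\langle F,Iu'\rangle,\qquad (g',JX)=\langle F,Iu'+E_h'u'\rangle.$$

Subtracting, and using (B3) and (2.1), we find

$$\|JX-v\|\le ch^2\|F\|. \tag{3.6}$$

By (3.5) and the Hahn–Banach theorem, there is $g\in Q$ with

$$\|g\|\le c\|F\|,\qquad |\langle F,I\phi\rangle-(g,\psi)|\le ch\|F\|\,|\phi|_1\quad\text{for all }\phi\in Y.$$

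Let $u^g\in Z^2$ satisfy $Lu^g=g$, and put $X^g=Iu^g+E_hu^g$. Lemma 2.1 gives $|u-u^g|_1\le ch\|F\|$. For $\Phi=I\phi+\Psi$,

$$\langle M(X-X^g),\Phi\rangle=\big[\langle F,I\phi\rangle-(g,\psi)\big]+(g,\psi-JI\phi)+\langle F,\Psi\rangle-(g,J\Psi).$$

The right side is bounded by $ch\|F\|(|\phi|_1+h^{-1}\|\Psi\|)$. Hence $|X-X^g|_{1,h}\le ch\|F\|$ by (B2), and

$$|X-Iu|_{1,h}\le|X-X^g|_{1,h}+h^{-1}\|E_hu^g\|+|u^g-u|_1\le ch\|F\|.$$

Applying the interpolation estimates in (B3) to $u^g$ and to $u-u^g$ gives $\|v-JIu\|\le ch^2\|F\|$. By (3.6), $\|J(X-Iu)\|\le ch^2\|F\|$. Now use (3.2) with $\Phi=X-Iu$, and add the minimizing constant $t$ to the pressure of $u$. $\square$

LEMMA 3.5. *Put $\theta=1/(32\Lambda)$. Let $x\in\Omega$, $r\le\rho_0$ and $\kappa h\le\theta r$. Let $X$ be homogeneous in $B_r(x)$, and write $\beta=\|X\|_{B_r(x)}$. Then there are $\tilde u\in Z^2$ and a vector $\tilde X$, homogeneous in $B_{\theta r}(x)$, such that*

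$$\|\tilde v\|_{L^2(\Omega_{2\theta r}(x))}+r^2\|\tilde u\|_2\le c\beta, \tag{3.7}$$

$$\|\tilde X-I\tilde u\|\le c(h/r)^2\beta,\qquad \|X-\tilde X\|_{B_{\theta r}(x)}\le c(h/r)\beta. \tag{3.8}$$

*Proof.* All balls are centered at $x$. Let $0\le\omega\le1$ have Lipschitz constant $4/r$, equal one on $B_{r/2}$, and vanish outside $B_{3r/4}$. Put $X_i^\omega=\omega(x_i)X_i$ and $F=MX^\omega$. Since $\omega(x_i)(MX)_i=0$ for all $i$,

$$F_i=\sum_jM_{ij}\big(\omega(x_j)-\omega(x_i)\big)X_j.$$

By (B1) and $\kappa h\le r/8$, we have $\|F\|\le c(hr)^{-1}\beta$, and $F_i=0$ for $x_i\in B_{3r/8}$.

Apply Lemma 3.4 to $X^\omega$. The resulting pair $u$ satisfies

$$\|X^\omega-Iu\|\le c(h/r)\beta,\qquad \|v\|\le\|JX^\omega\|+ch^2\|F\|\le c\beta. \tag{3.9}$$

If $\phi$ vanishes outside $\Omega_{r/4}$, then $I\phi$ vanishes at the nodes outside $B_{3r/8}$, so $A(u,\phi)=0$. Lemma 3.3 gives $\|D^2u\|_{L^2(\Omega_{r/16})}\le cr^{-2}\beta$. Lemma 3.2(i), with radius $2\theta r$, provides $\tilde u\in Z^2$ that equals $u$ on $\Omega_{2\theta r}$ and satisfies (3.7).

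Put $\tilde X=I\tilde u+E_h\tilde u$. Since $M\tilde X=J^*L\tilde u$ and $L\tilde u=0$ on $\Omega_{2\theta r}$, the vector $\tilde X$ is homogeneous in $B_{\theta r}$. The first bound in (3.8) follows from (B3) and (3.7). At nodes in $B_{\theta r}$ we have $X=X^\omega$ and $I\tilde u=Iu$. The second bound therefore follows from the first and (3.9). $\square$

**4. Pointwise convergence and superconvergence properties.** Lemma 3.5 gains one factor $h/r$. Its remainder is again homogeneous, so a second application gains another. In dimensions two and three, these two factors outweigh the loss in passing from the discrete $L^2$ norm to a single entry.

*Proof.* (Theorem 2.3) Put $\mu=r^{-d/2}\|X\|_{B_r(x)}$ and $\rho=\theta^2r$. If $\rho<\kappa h$, then $r$ is comparable to $h$. In that case (2.5) follows from $|X|_x\le h^{-d/2}\|X\|_{B_r(x)}$ and (2.4).

Otherwise, apply Lemma 3.5 to $X$ on $B_r$, and then to $X-\tilde X$ on $B_{\theta r}$. The sum $u=(v,p)$ of the two flows obtained satisfies

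$$\|X-Iu\|_{B_\rho}\le c(h/r)^2r^{d/2}\mu,\qquad \|v\|_{L^2(\Omega_{2\rho})}+r^2\|u\|_2\le cr^{d/2}\mu.$$

Consequently,

$$|X_i-(Iu)_i|\le c(h/r)^{2-d/2}\mu\qquad\text{for }x_i\in B_\rho. \tag{4.1}$$

Let $t$ be the mean of $p$ on $\Omega_{2\rho}$. The scaled Sobolev inequalities on this set give

$$\|v\|_{L^\infty(\Omega_{2\rho})}+r^{1-d/6}\big(\|\nabla v\|_{L^6(\Omega_{2\rho})}+\|p-t\|_{L^6(\Omega_{2\rho})}\big)\le c\mu. \tag{4.2}$$

By (B1) and Hölder's inequality, $|(I(v,p-t))_i|\le c\mu$ for $x_i\in B_\rho$. Together with (4.1), this shows $|X_i-te_i|\le c\mu$ at these nodes. Hence $|t|\,\|e\|_{B_\rho}\le cr^{d/2}\mu$.

The last condition in (B1) gives $hr^{d/2}\le c\|e\|_{B_\rho}$, so $h|t|\le c\mu$. Since $|e_i|\le ch$, we obtain $|X|_x\le c\mu$.

Finally, (2.4), (4.1) and (4.2) give

$$|\nabla_hX(x)|\le ch^{-1}\big((h/r)^{2-d/2}+(h/r)^{1-d/6}\big)\mu.$$

Both exponents are at least $1/2$, which proves (2.5). $\square$

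*Proof.* (Theorem 2.4) Put $r_j=2^{j+2}\kappa h$, and choose $n$ with $\rho_0/2<r_n\le\rho_0$. For $0\le j\le n$, let $u_j=(v_j,p_j)$ be the flow given by Lemma 3.2(ii) with $m=k+1$ and radius $r_j$. Then

$$\|u_j\|_{k+1}\le c\beta_j,\qquad \beta_j:=\|D^{k+1}u\|_{L^2(\Omega_{\Lambda r_j}(x))},$$

and $u-u_j$ is a polynomial pair on $\Omega_{r_j}(x)$. Set $u_{n+1}=u$ and $\beta_{n+1}=\|u\|_{k+1}$, and decompose

$$E_hu=E_hu_0+\sum_{j=1}^{n+1}X^j,\qquad X^j=E_h(u_j-u_{j-1}). \tag{4.3}$$

The flow $u_j-u_{j-1}$ belongs to $\mathcal P_k^d\times\mathcal P_{k-1}$ on $\Omega_{r_{j-1}}(x)$. By (2.3) and the patch test, $X^j$ is homogeneous in $B_{r_{j-1}/2}(x)$. By (B3) or (2.6), $\|X^j\|\le ch^{k+1}\beta_j$. Theorem 2.3 therefore yields

$$|X^j|_x+(hr_j)^{1/2}|\nabla_hX^j(x)|\le ch^{k+1}r_j^{-d/2}\beta_j. \tag{4.4}$$

The same bound holds for $X^0=E_hu_0$, because $r_0$ is comparable to $h$ and $|X^0|_x\le h^{-d/2}\|X^0\|$.

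For $\sigma\in\{0,1/2\}$ we have

$$\sum_{j=0}^{n+1}(h/r_j)^\sigma r_j^{-d/2}\beta_j\le cW_\sigma(u;x).$$

Indeed, a term with $j\le n$ and $2\Lambda r_j\le1$ is bounded by a constant times the part of the integral over $(\Lambda r_j,2\Lambda r_j)$. The number of remaining terms is bounded, and each is at most $c\|u\|_{k+1}$. Summing (4.4) proves the estimates for $E_hu$ in (2.7).

Next, $v-S_hg=(v-JIu)-JE_hu$. The patch test for $u-u_0$ shows that $(v-JIu)(x)=(v_0-JIu_0)(x)$. By (B1) and Lemma 3.2(ii), this is bounded by

$$c\big(\|v_0\|_{L^\infty}+h^{1-d/2}(\|\nabla v_0\|+\|p_0\|)\big)\le ch^{k+1-d/2}\beta_0.$$

This completes (2.7). The remaining assertions follow by integrating

$$r^{-d/2}\|D^{k+1}u\|_{L^2(\Omega_r(x))}\le cr^{-d/s}\|u\|_{k+1,s}.\qquad\square$$

*Proof.* (Theorem 2.5) By Taylor's formula, $|v(y)|\le c|y-x|^2\|u\|_{2,\infty}$. Use the decomposition (4.3), but take $u_j$ from Lemma 3.2(i). Then $\|u_j\|_2\le cr_j^{d/2}\|u\|_{2,\infty}$.

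Now $u_j-u_{j-1}$ vanishes on $\Omega_{r_{j-1}}(x)$, so (B1) alone shows that $X^j$ is homogeneous in $B_{r_{j-1}/2}(x)$. As in (4.4), each of the $O(|\log h|)$ terms contributes at most $ch^2\|u\|_{2,\infty}$. This proves (2.9).

For the equivalence, let $x_i\in\Omega'$. Subtract from $u$ the linear combination of the fixed flows that has the same velocity and velocity gradient at $x_i$. Its coefficients are bounded uniformly in $i$. Apply (2.9) to the difference. The converse implication is immediate. $\square$

For the control problem we first need the mean-square estimate. Its proof combines the monotonicity argument of [23, 25] with Savaré's observation [27] that taking a positive part preserves bounded variation of the gradient.

LEMMA 4.1. *For any linear operators $S_h$ with $\|S-S_h\|_{Q\to Q}\le ch^2$,*

$$\|\bar v-\bar v_h\|+\|\bar w-\bar w_h\|+\|\bar q-\tilde q_h\|\le Ch^2.$$

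*Proof.* Let $P_h$ take mean values on the cells, and put $\hat q=\Pi(-P_h\bar w/\nu)$. We first show

$$\|P_h\bar q-\hat q\|_{L^1}\le Ch^2. \tag{4.5}$$

Write $y_\pm=\max(\pm y,0)$. The $j$th component of $\Pi$ is $t\mapsto a_j+(t-a_j)_+-(t-b_j)_+$. It therefore suffices to estimate $P_h(y_+)-(P_hy)_+$ for $y=-\bar w_j/\nu-t$ with $t$ constant. This difference is nonnegative, and its integral over a cell $T$ is $\min(\int_Ty_+,\int_Ty_-)$.

Extend $\bar w$ to a compactly supported field in $H^2(\mathbb R^d)$. For a unit vector $\tau$ and a smooth convex approximation $\varphi$ of the positive part with $|\varphi'|\le1$, we have $\partial_\tau^2\varphi(y)\ge-|\partial_\tau^2y|$. The left side has compact support and integral zero, so its $L^1$ norm is at most $2\|\partial_\tau^2y\|_{L^1}$. By polarization and passage to the limit, $\nabla^2y_+$ is a finite measure. So is $\nabla^2y_-=\nabla^2y_+-\nabla^2y$.

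On each cell $T$, one of the functions $y_\pm$, say $y_*$, vanishes on a set $T'$ with $|T'|\ge|T|/2$. Poincaré's inequality gives an affine function $\pi$ with

$$\|y_*-\pi\|_{L^1(T)}\le ch^2|\nabla^2y_*|(T).$$

For affine functions, $\|\pi\|_{L^1(T)}\le c\|\pi\|_{L^1(T')}$. Hence $\int_Ty_*\le ch^2|\nabla^2y_*|(T)$, and summation proves (4.5).

Since $\bar q\in H^1$, we also have $\|\bar q-P_h\bar q\|_{H^{-1}}\le Ch^2$. The operator $S$ is bounded from $H^{-1}$ to $Q$ and, by duality, from $L^1$ to $Q$. Thus $\|S(\bar q-\hat q)\|\le Ch^2$. With $\hat v_h=S_h(f+\hat q)$ and $\hat w_h=S_h^*(\hat v_h-v_d)$, the assumption on $S_h$ gives

$$\|\bar v-\hat v_h\|+\|\bar w-\hat w_h\|\le Ch^2. \tag{4.6}$$

The discrete optimality condition is $\bar q_h=\Pi(-P_h\bar w_h/\nu)$. Adding the variational inequalities for the projections $\bar q_h$ and $\hat q$ yields

$$\nu\|\hat q-\bar q_h\|^2\le(\bar w_h-\bar w,\hat q-\bar q_h)=(\hat w_h-\bar w,\hat q-\bar q_h)-\|S_h(\hat q-\bar q_h)\|^2.$$

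Therefore $\|\hat q-\bar q_h\|\le Ch^2$. The assertion follows from (4.6), the boundedness of $S_h$ and the Lipschitz continuity of $\Pi$. $\square$

*Proof.* (Theorem 2.6) By (B3), Lemma 4.1 applies. Write

$$\bar w-\bar w_h=(S-S_h^*)(\bar v-v_d)+S_h^*(\bar v-\bar v_h). \tag{4.7}$$

Theorem 2.4 for the transposed scheme bounds the first term at $x$ by $ch^2W_0(\bar z;x)$. By (2.8) with $s=2$, the operators $S_h^*:Q\to L^\infty$ are uniformly bounded. The second term is therefore at most $Ch^2$. Since $\Pi$ is Lipschitz continuous, (2.10) follows.

The velocity $\bar v\in H^2$ is Hölder continuous. If $v_d$ is locally Hölder continuous, interior Schauder estimates show that $D^2\bar z$ is locally bounded. Then $W_0(\bar z;x)=O(|\log h|)$ uniformly on compact subsets.

If $\|\bar z\|_{2,\infty}<\infty$, this bound holds on all of $\Omega$. In addition, $|\bar w(x_T)-P_h\bar w(x_T)|\le Ch^2$. Comparing $\bar q(x_T)=\Pi(-\bar w(x_T)/\nu)$ with $\bar q_h=\Pi(-P_h\bar w_h/\nu)$ completes (2.11). $\square$

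**5. The assumptions for specific schemes.** Consider a shape-regular, quasi-uniform mesh and finite element spaces $V_h$, $L_h$ of bounded degree. We use their usual local, $L^2$-stable bases, normalized in $L^\infty$. Suppose that $V_h$ contains the continuous Lagrange elements of degree $k$ with zero trace, and that $L_h$ contains the Lagrange elements of degree $k-1$. For $k=1$, the latter may be piecewise constants or continuous elements of degree one.

Let $X$ be the coefficient vector of $(v_h,hp_h)$. If $A_h$ is the bilinear form of the method, set

$$\langle MX,\Phi\rangle=A_h(u_h,\phi_h),\qquad JX=v_h,$$

with a one-sided value on cell interfaces. For $I$, use Scott–Zhang interpolation of the velocity and a local, $L^2$-bounded interpolation of the pressure that reproduces $\mathcal P_{k-1}$. Then $\|X\|\simeq\|v_h\|+h\|p_h\|$, and the cellwise gradient of $v_h$ satisfies (2.4). Moreover,

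$$|X|_{1,h}\simeq\Big(\sum_T\|\nabla v_h\|_{L^2(T)}^2+\sum_Fh^{-1}\|[v_h]\|_{L^2(F)}^2\Big)^{1/2}+\inf_t\|p_h-t\|, \tag{5.1}$$

where $F$ runs over all faces and the jump on a boundary face is the trace. The right side of (5.1) is bounded by the left by inverse inequalities and the stability of the interpolations. For the other direction, insert into the infimum the usual conforming nodal average of $v_h$, together with the mean of $p_h$.

For the following methods $A_h$ is symmetric, and (B1) follows by scaling. By (5.1), conditions (B2), (B3) and (2.6) are their standard stability and $L^2$ estimates.

*Conforming stable pairs.* Here $A_h=A$, and we assume the global inf-sup condition; see [16]. If $u$ is a polynomial pair near a node, its interpolant equals $u$ there. Thus (B4) is the weak form of the Stokes equations.

*Conforming stabilized pairs.* Let $k=1$ and $A_h(u_h,\phi_h)=A(u_h,\phi_h)-s_h(p_h,\xi_h)$. Suppose that $s_h$ is a sum of symmetric, positive semidefinite forms on patches of diameter $O(h)$ with bounded overlap. Each form is assumed to be uniformly $L^2$-bounded on its patch and to vanish on constants. Suppose also that

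$$\inf_t\|p_h-t\|\le c\sup_{\psi_h\in V_h}\frac{(p_h,\nabla\cdot\psi_h)}{\|\nabla\psi_h\|}+c\,s_h(p_h,p_h)^{1/2},$$

as follows from assumption (A4) of [25]. The energy and duality arguments of [3] and [25, Section 3] give (B2) and (B3). The patch test holds because locally constant pressures do not contribute to $s_h$.

This class contains the equal-order local projection scheme used in [25, Section 6]. The adjoint states in both examples there are smooth. Hence (2.11) proves, up to the logarithm, the second-order convergence reported in Tables 6.2 and 6.4 of that paper.

*The Crouzeix–Raviart pair.* Here $k=1$ and $A_h$ is the cellwise version of $A$. Stability and the $L^2$ estimates are proved in [7]. Suppose that the stress $\nabla v-p\,\mathrm{Id}$ is constant near the support of a basis function $\psi_h$. Cellwise integration by parts leaves only the face means of the jumps of $\psi_h$, which vanish. The continuity equation is satisfied exactly. This is (B4).

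*Interior penalty methods.* On simplicial meshes, consider the symmetric interior penalty method with a sufficiently large penalty. The pressures are discontinuous of degree $k-1$. The velocities of degree $k$ are either discontinuous [20] or $H(\mathrm{div})$-conforming Brezzi–Douglas–Marini elements [6]. These methods are stable in the norm (5.1), and they satisfy $A_h(u,\phi_h)=(Lu,\psi_h)$ for $u\in Z^2$. This identity gives the patch test and, by the usual duality argument, the $L^2$ estimates.

For all these methods, Theorem 2.4 and the interpolation estimates yield

$$\|v-v_h\|_{L^\infty}+h\inf_t\|p-p_h-t\|_{L^\infty}\le ch^{k+1}|\log h|\,\|u\|_{k+1,\infty},$$

$$\max_T\|\nabla(v-v_h)\|_{L^\infty(T)}\le ch^k\|u\|_{k+1,\infty}.$$

**6. Examples.** The first example lacks pressure stability. The second fails the patch test.

**6.1. An unstable scheme in 2D.** We prove Theorem 2.7. It is known that perturbing a mesh can turn the checkerboard pressure mode into an additional constraint; see Sani, Gresho, Lee and Griffiths [26]. We choose this constraint so that it concentrates the error at one point.

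Let $S_h^0$ be the $Q_1/P_0$ velocity operator on the uniform mesh, and let $Z_h$ be its space of discretely solenoidal fields. On these meshes, $\|\nabla(Sg-S_h^0g)\|\le ch\|g\|$; see Pitkäranta and Stenberg [24] and [16, Section II.3]. The Aubin–Nitsche argument then gives (2.12) for $S_h^0$.

Denote the vertices by $x_\alpha=h\alpha$, and let $x_{\alpha_0}=(\frac12,\frac12)$. Fix a nonzero solenoidal field $w\in C_c^\infty(\Omega)^2$ that vanishes near $x_{\alpha_0}$. Put $\chi=(\partial_1^2-\partial_2^2)w_1$. Since $w$ is solenoidal with compact support, $w_1\ne0$, and compact support also gives $\chi\ne0$. For nodal values define

$$\Box z_\alpha=z_{\alpha+(1,0)}+z_{\alpha-(1,0)}-z_{\alpha+(0,1)}-z_{\alpha-(0,1)}.$$

With $\eta_\alpha=\delta_{\alpha\alpha_0}+h\chi(x_\alpha)$, consider the functional

$$F(z)=\sum_{\alpha\text{ interior}}\eta_\alpha(\Box z_\alpha)_1=F_1(z)+F_2(z),\qquad F_1(z)=(\Box z_{\alpha_0})_1.$$

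Summation by parts gives $|F_2(z)|\le ch\|z\|$ for discrete velocities $z$.

*Step 1: The constraint $F=0$ preserves (2.12).* Take the cell whose upper right vertex is $x_{\alpha_0}$, and let $m$ be its center. Assign to its four vertices the values $2(x_\alpha-m)^\perp/h$, where $\zeta^\perp=(-\zeta_2,\zeta_1)$, and assign zero to all other vertices. The resulting field has zero flux out of every cell, so it lies in $Z_h$. Its gradient has bounded $L^2$ norm, and $F_1=-2$ on it.

Define $z_F\in Z_h$ by $(\nabla z_F,\nabla z)=F(z)$ for all $z\in Z_h$. The field just constructed shows that $\|\nabla z_F\|$ is bounded below by a positive constant for small $h$. The Galerkin solution in $Z_h\cap\ker F$ is

$$\hat S_hg=S_h^0g-\frac{F(S_h^0g)}{\|\nabla z_F\|^2}\,z_F. \tag{6.1}$$

We have $|F_1(z)|\le c\|\nabla z\|$ for discrete $z$. Since $F_1$ vanishes on affine fields, its value on the nodal interpolant of $Sg$ is at most $ch\|Sg\|_{H^2}$ in modulus. Thus $|F(S_h^0g)|\le ch\|g\|$. The identity $(g,z_F)=F(S_h^0g)$ then gives $\|z_F\|\le ch$. By (6.1), $\hat S_h$ satisfies (2.12).

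*Step 2: The constraint destroys pointwise accuracy.* Let $g=-\Delta w$, so that $Sg=w$. By (2.12) and summation by parts,

$$F_2(\hat S_hg)=h\Big(\int_\Omega w_1(\partial_1^2-\partial_2^2)\chi\,dx+o(1)\Big)=h\big(\|\chi\|^2+o(1)\big).$$

Since $F_1(\hat S_hg)=-F_2(\hat S_hg)$, we have $|\hat S_hg|\ge h\|\chi\|^2/8$ at one of the four neighbors of $x_{\alpha_0}$ for small $h$. The exact velocity vanishes there.

*Step 3: A small displacement imposes the constraint.* Move the vertices to

$$x_\alpha^\varepsilon=x_\alpha-\varepsilon(-1)^{\alpha_1+\alpha_2}(0,\eta_\alpha).$$

The boundary vertices stay fixed. Give the cell with lower left index $\alpha$ the sign $\sigma_T=(-1)^{\alpha_1+\alpha_2}$. The integral of $\nabla\cdot z$ over a cell is the derivative of its area when its vertices move with the nodal velocities. Differentiating the area formula and summing by parts, we obtain

$$\sum_T\sigma_T\int_T\nabla\cdot z=\sum_{\alpha\text{ interior}}(-1)^{\alpha_1+\alpha_2}\det(z_\alpha,\Box x_\alpha^\varepsilon)=\varepsilon F(z). \tag{6.2}$$

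For $\varepsilon=0$, a piecewise constant pressure is orthogonal to all discrete divergences exactly when its values agree on diagonally adjacent cells. The only dependencies among the $h^{-2}$ constraints are therefore their sum and their checkerboard sum. Complete these two combinations to a basis, using $h^{-2}-2$ further combinations with coefficients independent of $\varepsilon$.

The sum of the constraints vanishes identically for every $\varepsilon$. By (6.2), for $\varepsilon\ne0$ the constraints are equivalent to the further combinations together with $F=0$. This system has full row rank at $\varepsilon=0$, because $F$ does not vanish on $Z_h$. For fixed $h$, its kernel thus converges to $Z_h\cap\ker F$ as $\varepsilon\to0$.

The basis functions converge in $H^1\cap L^\infty$. Hence the velocity operator on the perturbed mesh converges to $\hat S_h$ in the norm of operators from $Q$ to $H^1\cap L^\infty$. Choose $\varepsilon=\varepsilon(h)\ne0$, as small as desired, so that the difference is at most $h^2$. Steps 1 and 2 prove the estimates for $S_h$. Conditions (B1) and (B4) hold as for any conforming isoparametric scheme.

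*Step 4: The control problem.* Take $\nu=1$, $f=w$ and $v_d=-g$, with $a_j<-\|w\|_{L^\infty}-1$ and $b_j>\|w\|_{L^\infty}+1$. Then $\bar v=0$, $\bar w=w$ and $\bar q=-w$. Lemma 4.1 gives $\|\bar q-\tilde q_h\|+\|\bar v_h\|\le Ch^2$.

By (2.12) and an inverse inequality, $\|S-S_h\|_{Q\to L^\infty}\le ch$. Since $S_h^*=S_h$, it follows that $\|\bar w_h-S_hg\|_{L^\infty}\le Ch^2$, and that $\tilde q_h=-\bar w_h$ for small $h$. The lower bound for $\|w-S_hg\|_{L^\infty}$ now gives the lower bound for $\|\bar q-\tilde q_h\|_{L^\infty}$. $\square$

**6.2. A stable scheme in 3D that fails the patch test.** Take a conforming stable pair from Section 5, and double the viscosity on a single cell $T$ containing a fixed interior point. Conditions (B1) and (B2) remain valid.

Let $u_h$ and $u_h'$ be the original and the modified discrete solutions for a load $g$. Since $H^2\subset W^{1,6}$ and $|T|^{1/3}\le ch$,

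$$\|\nabla v_h\|_{L^2(T)}\le|T|^{1/3}\|\nabla v\|_{L^6}+\|\nabla(v-v_h)\|\le ch\|g\|.$$

Stability gives $|u_h'-u_h|_1\le ch\|g\|$. For $g'\in Q$, let $\psi_h$ be the original discrete velocity for the load $g'$. Then

$$|(g',v_h'-v_h)|=\Big|\int_T\nabla v_h':\nabla\psi_h\Big|\le ch^2\|g\|\,\|g'\|.$$

Thus the modified scheme also satisfies (B3).

Now let $u$ be a smooth flow with $p=0$ whose velocity is affine and nonconstant near the chosen point. For the velocity basis function $\psi_i$, (2.3) gives, near $T$,

$$h^3(ME_hu)_i=-\int_T\nabla v:\nabla\psi_i.$$

On $T$, the field $v$ minus its mean is a combination of boundedly many basis functions with coefficients $O(h)$. Since $\int_T|\nabla v|^2\simeq h^3$, at least one of the integrals above has modulus comparable to $h^2$. By (B1), $\max_i|(E_hu)_i|\ge c_0h$ with $c_0>0$. Hence Theorem 2.4 fails without the patch test.
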